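# Self-Motion Planning for Serial Revolute Arms Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** A redundant arm can hold its end-effector at a given pose in a continuum of ways, and planners rely on moving within this solution set. For chains of planar or ball joints, the set has at most two components and a piecewise-convex description in terms of distances. For spatial revolute arms, it has been held since 1989 to have at most sixteen components. In this paper, we prove that deciding whether two inverse kinematics solutions are joined by a self-motion is PSPACE-complete. The result needs no obstacles, joint limits, or collision constraints. It holds for serial arms with coplanar consecutive axes, and it survives an inverse-polynomial tolerance on the end-effector. Deciding whether the end-effector can follow a straight segment is also PSPACE-hard. Unconditionally, we show that shortest self-motions can be exponentially long, that there can be exponentially many self-motion manifolds, and that every finite connected two-dimensional complex is a homotopy retract of one. These results all follow from a single construction that embeds subcomplexes of a cube in the solution set of a nearly extended arm.

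## I. Introduction

Finding one solution of an inverse kinematics (IK) problem is rarely the end of the task. A redundant manipulator must often change its posture while its tool stays in place, or choose a posture from which a prescribed tool path can be completed. A motion that fixes the end-effector is called a *self-motion*, and the connected components of the IK solution set are called *self-motion manifolds* [1].

Marić et al. [2] showed that IK for revolute arms with coplanar consecutive axes is a distance geometry problem. Their model supports goals that fix a point of the end-effector, and goals that fix a point and a direction. They note that the piecewise-convex structure found by Han and Rudolph [3] for ball-jointed chains does not carry over to general revolute arms, and they propose distance geometry as a route to understanding the geometry of IK. We ask whether the solution sets of these arms have any comparably simple global structure.

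The answer depends on the goal. For a position goal, distances make the problem convex. For a direction or pose goal, the solution set can encode an arbitrary polynomial-space computation. The cause is the choice between mirror-image placements of parts of the arm. When the arm is almost fully extended, there is only enough slack to reverse one such choice at a time, and the direction of the tool decides which reversals are possible. This paper makes the following contributions:

1. we prove that self-motion planning for an unconstrained serial arm, or equivalently for a single closed revolute loop, is PSPACE-complete, and that following a straight tool path is PSPACE-hard (Theorem 2);
2. we construct $n$-joint arms whose shortest self-motion between two given solutions has length $2^{\Omega(n)}$ (Theorem 3); and
3. we show that self-motion manifolds can be exponentially numerous, can have any finitely presented group as a retract of their fundamental group, and can have arbitrary torsion in homology (Theorem 4).

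Section II discusses earlier work, and Section III fixes terminology. Section IV gives the construction and proves its central property (Theorem 1). Sections V and VI derive the computational and topological consequences. Section VII treats position goals, and Section VIII describes what remains open.

## II. Related Work

### A. Self-Motions

The configuration space of a planar polygonal loop has at most two components, and that of a spatial loop with ball joints is connected [4], [5]. Efficient complete planners exist in both cases [3], [4], [6], and the homology of planar polygon spaces is torsion-free [7].

Burdick [1] asserted that a spatial revolute arm has at most sixteen self-motion manifolds, however many joints it has. This bound is still quoted [8]. Guri and Kantor [9] observe larger counts numerically, but attribute them to solver failure. Borcea and Streinu [10] show that panel-and-hinge chains can attain their maximum reach in many configurations related by partial reflections. Our twelve-joint counterexample to the bound in Section VI uses the same phenomenon.

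### B. Hardness and Universality

The classical PSPACE-hardness results for linkages rely on obstacles [11], [12], on self-collision [13], or on an unbounded number of closed loops [14]. The universality theorem of Kapovich and Millson [15] also uses an unbounded number of loops. In each case the computation is written into a growing list of constraints. A serial arm with a pose goal has only six. To our knowledge, no PSPACE-hardness or universality result was known in this setting.

Encoding a subset sum by the folds of a chain is an old technique for proving NP-hardness [16]–[18], and we use it here. Our combinatorial step is closest to the work of Cardinal et al. [19], who prove that reconfiguring subset sums by splits and merges is strongly PSPACE-complete. The idea of an agent walking through a network of reversible toggles appears in [20]. The main new ingredient is the mechanism by which a continuous arm enforces such discrete rules.

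### C. Distance Geometry

Distance-based IK solvers include Riemannian matrix completion [2] and convex iteration [21]. Belk and Connelly [22] and Sitharam and Gao [23] study graphs whose missing distances range over a convex set. Section VII is an application of their ideas, included for contrast with our main results.

## III. Background

### A. Arms and Goals

An *arm* is a serial chain of $n$ revolute joints with configuration space $\mathcal C=(\mathbb R/2\pi\mathbb Z)^n$ and forward kinematics $F:\mathcal C\to \mathrm{SE}(3)$. Links may pass through one another. We describe arms by Denavit–Hartenberg (DH) parameters. The arms we construct have zero offsets, and their *length* is the sum of their link lengths. An arm or configuration is *rational* if all of its lengths, sines, and cosines are rational.

The solution set for a pose $w$ is $S(w)=F^{-1}(w)$. If $w$ is a regular value of $F$, this is a smooth closed manifold of dimension $n-6$.

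Except in Section VII, the end-effector point lies on the last axis. Let $S_\varepsilon(w)$ be the set of configurations in which this point is within distance $\varepsilon$ of its goal and the last axis is within angle $\varepsilon$ of its goal. Then $S(w)\subseteq S_0(w)\subseteq S_\varepsilon(w)$, and $S_0(w)$ is the solution set for a direction goal.

**Problem 1 (Self-Motion).** Given a rational arm and rational configurations with $F(\Theta_0)=F(\Theta_1)=w$, decide whether a path in $S(w)$ joins $\Theta_0$ to $\Theta_1$.

**Problem 2 (Straight-Line Move).** The input is a rational arm, a rational configuration $\Theta_0$, a tolerance $\varepsilon$, and poses $w_t$, $0\le t\le1$, obtained by translation along a segment. Decide whether some path from $\Theta_0$ stays in $\bigcup_t S_\varepsilon(w_t)$ and ends in $S_\varepsilon(w_1)$.

Merely finding an approximate IK solution is much easier. For an arm of length 1, a sweep from the base that keeps one partial configuration per cell of a grid on $\mathrm{SE}(3)$, with spacing of order $\varepsilon/n$, takes time polynomial in $n$ and $1/\varepsilon$.

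### B. Cube Complexes

A *weighted test* $(c,T)$ consists of a vector $c\in\mathbb Z_{>0}^N$ and a nonempty set $T$ of integers in $(-C,C)$, where $C=1+\sum_j c_j$. Each face of $[-1,1]^N$ has a centre $x^\circ\in\{-1,0,1\}^N$.

**Definition 1.** For $0\le d\le N$, the complex $K_d(c,T)$ is the union of all faces of dimension less than $d$ and of those $d$-faces whose centres satisfy $c\cdot x^\circ\in T$.

**Definition 2.** A space $K$ is a *homotopy retract* of $S$ if there are continuous maps $\iota:K\to S$ and $\rho:S\to K$ with $\rho\iota$ homotopic to the identity.

In this situation, two points of $K$ are joined by a path exactly when their images under $\iota$ are. Moreover, $H_*(K)$ is a direct summand of $H_*(S)$, and $\pi_1(K)$ is a retract of $\pi_1(S)$.

### C. Complexity

We use two published results.

- **Canny [24].** Deciding whether two given points of a semialgebraic set lie in the same connected component is in PSPACE.
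- **Hearn and Demaine [25].** Consider a simple cubic graph with edge weights in $\{1,2\}$. Call an orientation *legal* if every vertex has incoming weight at least 2. It is PSPACE-complete to decide whether two legal orientations are joined by single-edge reversals through legal orientations.

## IV. Embedding Complexes in Solution Sets

Fix a weighted test $(c,T)$. We build an arm from modules, each with two mirror-image rest states. A module turns the following axes about the vertical by an amount that depends on its state, and it loses height while changing state. The goal therefore imposes one linear equation and one budget on the lost height.

There are $N$ *main* modules, which represent the coordinates of the cube and lose height 1 when halfway between their states. There are also *auxiliary* modules, which lose very little height and normally absorb any error in the linear equation. When $d$ main modules are halfway, the budget is exhausted. The auxiliary modules must then rest, and the equation becomes the test $c\cdot x^\circ\in T$.

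### A. Kinematic Model

List $T$, with repetitions if necessary, as $t_1,\dots,t_r$, where $2\le r\le |T|+2$ and $M=r+N$ is odd. Define
$$k_i=4C-t_i\quad(i\le r),\qquad k_{r+j}=2c_j\quad(j\le N),$$
$$\tau=8C-\sum_{i\le r}k_i,\qquad W=\sum_{j\le M}k_j.$$
Since $3C<k_i<5C$ for $i\le r$, we have
$$\max\{16,\;2M,\;3rC,\;|\tau|\}\le W\le 17C|T|.$$
We use the constants
$$\kappa=W^{-5},\quad \beta=W^{-6},\quad \delta=W^{-9},\quad \mu=W^{-14},\quad L=(1+\delta)\left(W^{30}+\tfrac14\right).$$
Let $\eta=2\arctan\frac1{4W}$, so that $\frac1{3W}\le\eta\le\frac1{2W}$. Put $b_j=\beta$ for $j\le r$ and $b_j=1$ for $j>r$, and set
$$\gamma_j=k_j\eta,\qquad \ell_j=\frac{b_j}{1-\cos\gamma_j}.$$
Then $\sum_j\gamma_j\le\frac12$ and $\ell_j\le 3/\eta^2\le27W^2$. Hence $\Lambda=\sum_j\ell_j$ is at most $W^4$.

The DH pairs (length, twist) of the arm begin with $(L,0),(L,0)$. They continue, for $j=1,\dots,M$, with the module
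$$(0,\gamma_j),\quad(\ell_j,0),\quad(0,\pi/2),\quad(L,0),$$
and they end with $(0,0)$. There are $n=4M+3$ joints, and consecutive axes are parallel or intersecting. The length is $H=(M+2)L+\Lambda\le W^{31}$.

Let $\mathbf e$ be the vertical unit vector, and measure height, latitude, and longitude with respect to it. The first axis passes through the origin in the horizontal direction $\mathbf s_0$ of longitude zero. A configuration is the same as a choice of unit vectors satisfying
$$\begin{gathered}\mathbf u_{-1},\mathbf u_0\perp\mathbf s_0,\qquad \mathbf f\perp\mathbf s_M,\\ \angle(\mathbf s_{j-1},\mathbf a_j)=\gamma_j,\quad \mathbf v_j\perp\mathbf a_j,\quad \mathbf s_j\perp\mathbf a_j,\quad \mathbf u_j\perp\mathbf s_j\quad(1\le j\le M).\end{gathered}\tag{1}$$
Each joint selects one of these vectors from a circle. The $\mathbf s_j$ and $\mathbf a_j$ are axis directions, and the $\mathbf u_j$ and $\mathbf v_j$ are link directions. The end-effector has orientation $(\mathbf s_M,\mathbf f)$ and position
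$$\mathbf p=L\sum_{j=-1}^M\mathbf u_j+\sum_{j=1}^M\ell_j\mathbf v_j.\tag{2}$$

Up to sign and a constant, the first joint angle of module $j$ is the angle $\theta_j$ in
$$\mathbf a_j=\cos\gamma_j\,\mathbf s_{j-1}+\sin\gamma_j\left(\cos\theta_j\,\mathbf u_{j-1}+\sin\theta_j\,\mathbf u_{j-1}\times\mathbf s_{j-1}\right).$$
We define the *state* of the module as
$$\xi_j(\Theta)=\gamma_j^{-1}\arctan(\tan\gamma_j\sin\theta_j)\in[-1,1].\tag{3}$$
If $\mathbf u_{j-1}=\mathbf e$, then the longitude of $\mathbf a_j$ exceeds that of $\mathbf s_{j-1}$ by $\gamma_j\xi_j$, and the latitude $\lambda_j$ of $\mathbf a_j$ satisfies
$$\cos\lambda_j=\frac{\cos\gamma_j}{\cos(\gamma_j\xi_j)}.\tag{4}$$
The highest unit vector perpendicular to $\mathbf a_j$ has height $\cos\lambda_j$. We therefore define the *height loss*
$$E(\xi)=\sum_{j=1}^M b_j\,g_j(\xi_j),\qquad g_j(t)=\frac{1-\cos\gamma_j/\cos(\gamma_jt)}{1-\cos\gamma_j},$$
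so that $b_jg_j(\xi_j)=\ell_j(1-\cos\lambda_j)$. Dropping the index, we have
$$1-g(t)=\frac{\cos\gamma\,\sin^2\frac{\gamma t}2}{\cos(\gamma t)\sin^2\frac\gamma2},\qquad g(t)=\frac{\sin\frac{\gamma(1+t)}2\,\sin\frac{\gamma(1-t)}2}{\cos(\gamma t)\sin^2\frac\gamma2}.$$
For $|\alpha|\le\frac12$, we have $0.95\le\sin\alpha/\alpha\le1$ and $\cos\alpha\ge0.87$. It follows that, for $|t|\le1$,
$$\tfrac12t^2\le1-g(t)\le2t^2,\qquad \tfrac12(1-|t|)\le g(t)\le4(1-|t|).\tag{5}$$

### B. Constraints on the States

Our first two lemmas relate $K_d=K_d(c,T)$ to the equation $k\cdot\xi=\tau$ and to a bound on $E$.

**Lemma 1.** *Let $1\le d\le N$. For $x\in K_d$ and $|\tau'-\tau|\le1$, there is a point $\xi(x,\tau')\in[-1,1]^M$, depending continuously on $(x,\tau')$, whose last $N$ coordinates are $x$ and which satisfies*
$$k\cdot\xi(x,\tau')=\tau',\qquad E(\xi(x,\tau))<d+\delta/2.$$
*If $x$ is a vertex with $c\cdot x\in T$, then $\xi(x,\tau)\in\{-1,1\}^M$.*

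*Proof.* We first define $z:[-C,C]\to[0,1]^r$ such that
$$t+\sum_{i\le r}k_iz_i(t)=4C.\tag{6}$$
For $t\in T$, let $z(t)$ be the $i$th basis vector, for some $i$ with $t_i=t$. For $t=\pm C$, choose any solution; one exists because $\sum_{i\le r}k_i>6C$. Interpolate linearly between these points. They are distinct integers, so each $z_i$ is 1-Lipschitz.

Set $\xi_i=2z_i\big(c\cdot x-\frac{\tau'-\tau}2\big)-1$ for $i\le r$, and $\xi_{r+j}=x_j$. Then (6) gives $k\cdot\xi=\tau'$, and the statement about vertices is immediate.

Now let $\tau'=\tau$. On a face of dimension less than $d$, we have $E\le d-1+\beta r\le d$. On a $d$-face whose centre satisfies $c\cdot x^\circ\in T$, put $\Delta=\|x-x^\circ\|_\infty$. By (5), the main coordinates contribute at most $d-\Delta^2/2$. Each auxiliary coordinate is within $2C\Delta$ of $\pm1$, so together they contribute at most $8\beta rC\Delta\le3\beta W\Delta$. Maximizing over $\Delta$ gives
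$$E\le d+\tfrac92\beta^2W^2<d+\delta/2.\qquad\blacksquare$$

Define $\sigma:[-1,1]^N\to[-1,1]^N$ by dividing each coordinate by $\kappa$ and clipping the result to $[-1,1]$. This continuous map sends each face into itself.

**Lemma 2.** *Let $0\le d\le N$. Suppose that $\xi\in[-1,1]^M$ satisfies*
$$E(\xi)\le d+3\delta,\qquad |k\cdot\xi-\tau|\le\tfrac14.\tag{7}$$
*If $x$ consists of the last $N$ coordinates of $\xi$, then $\sigma(x)\in K_d$.*

*Proof.* Let $J$ be the set of main coordinates of absolute value less than $\kappa$. The point $\sigma(x)$ lies in a face of dimension $|J|$. By (5), these coordinates contribute at least $|J|-2N\kappa^2\ge|J|-\delta$ to $E$. Thus $|J|\le d$, and only the case $|J|=d$ needs attention.

In that case the other coordinates contribute at most $4\delta$. By (5), each of them is within $8\delta/\beta=8W^{-3}$ of $\pm1$. Let $\xi^\circ$ be zero on $J$ and equal to the sign of $\xi$ elsewhere. Then
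$$|k\cdot\xi^\circ-\tau|\le\tfrac14+8W^{-2}<1,$$
so $k\cdot\xi^\circ=\tau$ by integrality. The last $N$ coordinates of $\xi^\circ$ form the centre $x^\circ$ of the face containing $\sigma(x)$, and the equation reads
$$c\cdot x^\circ+\sum_{i\le r:\ \xi_i^\circ=1}k_i=4C.$$
Since $|c\cdot x^\circ|<C$ and $k_i>3C$, the sum has exactly one term. Therefore $c\cdot x^\circ=t_i$ for some $i$. $\blacksquare$

### C. Recovering a Point of the Complex

Let $\mathbf s_*$ be the horizontal unit vector of longitude $\tau\eta+M\pi/2$. For any configuration, define
$$\rho(\Theta)=\sigma\big(\xi_{r+1}(\Theta),\dots,\xi_M(\Theta)\big).$$

**Lemma 3.** *Let $0\le d\le N$. If a configuration $\Theta$ satisfies $\mathbf p\cdot\mathbf e\ge H-d-2\delta$ and $\angle(\mathbf s_M,\mathbf s_*)\le\delta$, then $\rho(\Theta)\in K_d$.*

*Proof.* We verify (7) for $\xi=\xi(\Theta)$. By (2),
$$L\sum_{j=-1}^M(1-\mathbf u_j\cdot\mathbf e)+\sum_{j=1}^M\ell_j(1-\mathbf v_j\cdot\mathbf e)\le d+2\delta.\tag{8}$$
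All terms are nonnegative, and $1-\cos\alpha\ge\alpha^2/5$ on $[0,\pi]$. Hence each $\mathbf u_j$ is within angle $\sqrt{5W/L}\le\mu$ of $\mathbf e$. It follows that each $\mathbf s_j$ has latitude at most $\mu$ in absolute value.

Let $R_j$ be the smallest rotation taking $\mathbf u_{j-1}$ to $\mathbf e$. It moves every unit vector along an arc of length at most $\mu$. The longitudes of $R_j\mathbf a_j$ and $R_j\mathbf s_{j-1}$ differ by $\gamma_j\xi_j$. The latitude $\lambda_j$ of $R_j\mathbf a_j$ satisfies (4), and $|\lambda_j|\le\gamma_j\le\frac12$.

*Height:* Since $\mathbf v_j\perp\mathbf a_j$, we have $\mathbf v_j\cdot\mathbf e\le\cos\lambda_j+\mu$. Substitution in (8) gives
$$E(\xi)\le d+2\delta+\Lambda\mu\le d+3\delta.$$

*Longitude:* Within latitudes $\pm\pi/3$, an arc of length $\mu$ changes longitude by at most $2\mu$. The change of longitude from $\mathbf s_{j-1}$ to $\mathbf a_j$ is therefore within $4\mu$ of $\gamma_j\xi_j$.

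Since $\mathbf a_j\perp\mathbf s_j$, the cosine of their difference in longitude is minus the product of the tangents of their latitudes. This has absolute value at most $\mu$, so the difference is within $2\mu$ of $\pm\pi/2$. Finally, the longitudes of $\mathbf s_M$ and $\mathbf s_*$ differ by at most $2\delta$.

Summing along the arm shows that $\eta(k\cdot\xi-\tau)$ is within $6M\mu+2\delta$ of a multiple of $\pi/2$. Its absolute value is at most $2\eta W\le1$, so this multiple is zero. Consequently
$$|k\cdot\xi-\tau|\le3W(6M\mu+2\delta)<\tfrac14,$$
and Lemma 2 applies. $\blacksquare$

### D. The Embedding Theorem

For $1\le d\le N$, let $w$ be the pose
$$\mathbf p=(H-d-\delta)\,\mathbf e,\qquad\mathbf s_M=\mathbf s_*,\qquad\mathbf f=\mathbf e.$$

**Theorem 1 (Embedding).** *Scale the arm and the goal $w$ by $1/H$, and let $\varepsilon=(17C|T|)^{-40}$. The arm then has length 1, coplanar consecutive axes, and at most $4(N+|T|)+11$ joints. For every pose $w'$ in a neighbourhood of $w$, there are continuous maps*
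$$K_d(c,T)\xrightarrow{\ \iota\ }S(w')\subseteq S_\varepsilon(w)\xrightarrow{\ \rho\ }K_d(c,T)$$
*whose composition fixes the vertices and is homotopic to the identity.*

*For $d=1$ and $w'=w$, the arm and the goal are rational, as is $\iota(x)$ for every vertex $x$ with $c\cdot x\in T$. Each can be computed in time polynomial in $C$.*

*Proof.* We work with the unscaled arm. Since $H\varepsilon\le W^{31}W^{-40}=\delta$, Lemma 3 shows that $\rho$ maps the tolerance set into $K_d$. It remains to construct $\iota$.

*Modules:* First let $w'=w$. Given $x\in K_d$, take $\xi=\xi(x,\tau)$ from Lemma 1. Let $\mathbf s_j$ be horizontal with longitude $\sum_{i\le j}(\gamma_i\xi_i+\pi/2)$. Let $\mathbf a_j$ have the longitude of $\mathbf s_{j-1}$ plus $\gamma_j\xi_j$, and the nonnegative latitude given by (4). Let $\mathbf v_j$ be the highest unit vector perpendicular to $\mathbf a_j$. Put $\mathbf u_j=\mathbf e$ for $1\le j<M$, and take $\mathbf f$ from the goal. These choices are continuous in $x$, they respect (1), and they give $\mathbf s_M=\mathbf s_*$.

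*Position:* The three remaining links must sum to
$$\mathbf y=\mathbf p-\sum_j\ell_j\mathbf v_j-(M-1)L\,\mathbf e.$$
The height of $\mathbf y$ is $3L-d-\delta+E(\xi)$, which lies in $[3L-d-\delta,\ 3L-\delta/2)$. Its horizontal part has length at most $\Lambda$.

Put $\mathbf n_0=\mathbf e\times\mathbf s_0$ and $\mathbf n_*=\mathbf e\times\mathbf s_*$. Since $M$ is odd, $|\mathbf n_0\cdot\mathbf n_*|=|\sin\tau\eta|\le\frac12$. The horizontal part is therefore $\zeta_0\mathbf n_0+\zeta_*\mathbf n_*$ with $|\zeta_0|,|\zeta_*|\le2\Lambda$. Set
$$L\mathbf u_M=\zeta_*\mathbf n_*+\sqrt{L^2-\zeta_*^2}\;\mathbf e.$$
The remainder $\mathbf y'=\mathbf y-L\mathbf u_M$ equals $\zeta_0\mathbf n_0+h\mathbf e$, where $L\le h<2L-\delta/2+4\Lambda^2/L$. It is perpendicular to $\mathbf s_0$, and
$$0<\|\mathbf y'\|<2L-\delta/2+6\Lambda^2/L<2L.$$
The planar two-link arm $L\mathbf u_{-1}+L\mathbf u_0$ therefore reaches $\mathbf y'$. Fixing the sign of its elbow angle makes the solution continuous. This defines $\iota(x)\in S(w)$.

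*Nearby poses:* Let $\mathbf s_*'$ be the last axis prescribed by $w'$. Replace $\mathbf e$ by the nearby unit vector perpendicular to both $\mathbf s_0$ and $\mathbf s_*'$. With respect to this vertical, $\mathbf s_*'$ is horizontal and has longitude $\tau'\eta+M\pi/2$, with $\tau'$ close to $\tau$. Repeat the construction with $\xi(x,\tau')$. It is continuous in $(x,w')$ and requires only the open conditions $|\zeta_*|<L$ and $0<\|\mathbf y'\|<2L$. Since $K_d$ is compact, these hold for all $w'$ near $w$.

*Composition:* For $j>r$, the vector $\mathbf u_{j-1}$ in $\iota(x)$ is exactly the chosen vertical. Hence (3) returns the prescribed state, and $\rho\iota=\sigma|_{K_d}$. Since $\sigma$ preserves faces, it fixes the vertices, and the straight-line homotopy from $\sigma$ to the identity stays in $K_d$.

*Rationality:* We have $\tan(\eta/2)=1/(4W)$. Thus the sine and cosine of $m\eta$, for integers $|m|\le W$, are rationals with $O(W\log W)$ bits. Also $W\le34C^2$, because $|T|<2C$. This proves the claim for the arm and the goal.

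If $x$ is a vertex with $c\cdot x\in T$, then $\xi\in\{-1,1\}^M$. All axes are then horizontal and rational, and $\mathbf v_j=\mathbf u_j=\mathbf e$ for $j\ge1$. For $d=1$, we obtain $\mathbf y'=(2L-1-\delta)\mathbf e$. The first two links make angles $\pm\vartheta$ with $\mathbf e$, where
$$\cos\vartheta=\frac{4W^{30}-1}{4W^{30}+1},\qquad\sin\vartheta=\frac{4W^{15}}{4W^{30}+1}.$$
Thus $\iota(x)$ is rational as well. $\blacksquare$

## V. Complexity of Self-Motions

### A. Computing with One Weighted Test

A *flip system* has Boolean variables $y_i$ and a list of rules. Each rule names a variable and a *guard*, which is a conjunction of literals on distinct other variables. The named variable may be flipped whenever the guard holds. The *size* of the system is its total number of variables, rules, and literals.

Reachability between two states of a flip system is PSPACE-hard. Indeed, in the problem of Hearn and Demaine, an edge can be reversed exactly when both of its endpoints are satisfied without it. This depends on at most four other edges, so sixteen rules per edge suffice.

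**Lemma 4.** *From a flip system of size $m$ and two states $y^0,y^1$, one can compute in polynomial time weighted tests $(c,T)$ and $(c,T')$ and cube vertices $x^0,x^1$, with $N,|T|,|T'|=O(m)$ and $C=m^{O(1)}$, such that:*

*(a) $c\cdot x^0=c\cdot x^1\in T$. The vertices $x^0,x^1$ are connected in $K_1(c,T)$ if and only if $y^1$ is reachable from $y^0$. Their graph distance is at least the number of flips required.*

*(b) The component of $x^0$ in $K_1(c,T')$ meets $K_0(c,T')$ if and only if $y^1$ is reachable from $y^0$.*

*Proof.* We call the coordinates of the cube *switches*, and identify a vertex with the set $X$ of switches equal to $+1$. There are three switches $A_i,B_i,D_i$ for each variable, one switch $G_q$ for each rule $q$, and one further switch $G_*$.

Let $\mathcal Z$ be the free abelian group on all switches other than the $D_i$. Give these switches the formal weight $\omega(Y)=Y$, put $\omega(D_i)=A_i+B_i$, and extend $\omega$ additively to sets. Encode a state by
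$$X(y)=\{A_i,B_i:y_i=0\}\cup\{D_i:y_i=1\}.$$
All such sets have the same weight $U_0$. Let $x^0=X(y^0)$ and $x^1=X(y^1)$. Associate the switch $A_i$ with the literal $y_i=0$, and $D_i$ with the literal $y_i=1$.

*Control graph:* We define a graph $\Gamma$ with vertices in $\mathcal Z$. Suppose that rule $q$ flips $y_i$ and that its guard has switches $Y_1,\dots,Y_a$. Include the path
$$U_0,\quad U_0+G_q,\quad U_0+G_q-\omega(Y_1),\quad\dots,\quad P_q=U_0+G_q-\sum_{l\le a}\omega(Y_l),$$
which we call a *stem*. Attach to it the triangle with vertices $P_q$, $P_q-A_i$, and $P_q-A_i-B_i$. Include one more stem, without a triangle, that uses $G_*$ and all the literals of $y^1$. Call its tip $U_*$.

These pieces meet only at $U_0$. Traversing an edge changes the weight by $\pm\omega(Y)$ for a unique switch $Y$ and a unique sign. Call a cube edge $XX'$ *permitted* if $\omega(X)\omega(X')$ is an edge of $\Gamma$.

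*Simulation:* A legal flip can be carried out along permitted edges. We climb the stem of its rule, exchange $\{A_i,B_i\}$ and $\{D_i\}$ by going around the triangle, and descend.

Conversely, consider a shortest walk of permitted edges from $X(y^0)$ to a given set of weight $U_0$ or $U_*$. Its image in $\Gamma$ never immediately retraces an edge, since that would toggle the same switch twice in succession. Nor does the image go around a triangle twice in succession, since that would remove an absent switch. The image therefore consists of excursions up a stem, once around its triangle, and down again. If the final weight is $U_*$, these are followed by an ascent of the extra stem.

Climbing a stem from $X(y)$ removes the switches of its guard, so the guard holds in $y$. Descending restores them. By induction, each excursion performs one legal flip, and the final ascent is possible only from $X(y^1)$. Thus $X(y^1)$, and likewise a set of weight $U_*$, can be reached exactly when $y^1$ can. The walk has at least as many edges as there are flips.

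*Integer weights:* Let $\Sigma\subset\mathcal Z$ consist of the elements $2U$ and $2U\pm\omega(Y)$, for all vertices $U$ of $\Gamma$ and all switches $Y$. We choose a homomorphism $\chi:\mathcal Z\to\mathbb Z$ that is injective on $\Sigma$, by assigning positive values to the generators in order. Each nonzero difference of two elements of $\Sigma$ excludes at most one value for the last generator that occurs in it. Values up to $|\Sigma|^2+1$ therefore suffice.

Put $c_Y=\chi(\omega(Y))$. The function $c\cdot x$ equals $\chi(2\omega(X))-(C-1)$ at a vertex $X$. It equals $\chi(\omega(X)+\omega(X'))-(C-1)$ at the centre of an edge $XX'$. Define
$$T=\{\chi(U+U')-(C-1):UU'\text{ an edge of }\Gamma\}\cup\{\chi(2U_0)-(C-1)\},$$
and define $T'$ in the same way with $U_*$ in place of $U_0$. Every guard is satisfiable, so all these values occur on the cube and lie in $(-C,C)$.

Permitted edges belong to both complexes. Conversely, suppose that $\omega(X)$ is a vertex of $\Gamma$ and that an edge $XX'$, toggling $Y$, belongs to one of the complexes. By injectivity, $\omega(X)+\omega(X')$ equals $2U_0$, $2U_*$, or $U+U'$ for an edge $UU'$ of $\Gamma$. The weights of the switches are nonzero and pairwise distinct modulo $2\mathcal Z$. This excludes the first two cases, and in the third it gives $U-U'=\pm\omega(Y)$. Hence $\{\omega(X),\omega(X')\}=\{U,U'\}$.

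Every walk from $x^0$ in either complex therefore uses only permitted edges. By the same parity argument, a vertex $X$ on such a walk lies in $K_0(c,T')$ exactly when $\omega(X)=U_*$. This proves (a) and (b). $\blacksquare$

### B. Hardness

**Theorem 2 (Complexity).** *Problem 1 is PSPACE-complete. It remains hard for arms of length 1 with coplanar consecutive axes, under the promise that $\Theta_0$ and $\Theta_1$ are either connected in $S(w)$ or disconnected even in $S_\varepsilon(w)$, where $\varepsilon=n^{-O(1)}$. Problem 2 is PSPACE-hard for the same class of arms and tolerances.*

*Proof.* With the frames of the links as variables, $S(w)$ is described by polynomially many equations of bounded degree. Canny's theorem therefore places Problem 1 in PSPACE.

Take a flip system arising from the problem of Hearn and Demaine. Apply Lemma 4(a), and then Theorem 1 with $d=1$. This produces, in polynomial time, an arm with $n=\Theta(m)$ joints and rational configurations $\Theta_0=\iota(x^0)$ and $\Theta_1=\iota(x^1)$. If $y^1$ is reachable, then $\iota$ maps a path from $x^0$ to $x^1$ to an exact self-motion. Conversely, $\rho$ maps any path from $\Theta_0$ to $\Theta_1$ in $S_\varepsilon(w)$ to a path from $x^0$ to $x^1$ in $K_1(c,T)$.

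For Problem 2, use $(c,T')$ instead. Before scaling, let $w_t$ be $w$ translated by $t\mathbf e$. Round the angles of $\iota(x^0)$ to within $\varepsilon/n$ to obtain a rational $\Theta_0$. It is joined to $\iota(x^0)$ inside $S_\varepsilon(w)$.

If $y^1$ is reachable, a self-motion leads from $\iota(x^0)$ to $\iota(x)$ for some $x\in K_0(c,T')$. In that configuration the first two links sum to $(2L-1-\delta)\mathbf e$. Extending them to $(2L-\delta)\mathbf e$, with all other vectors in (1) fixed, follows the segment exactly.

Conversely, every configuration in $\bigcup_tS_\varepsilon(w_t)$ satisfies the hypotheses of Lemma 3 with $d=1$. Every configuration in $S_\varepsilon(w_1)$ satisfies them with $d=0$. Applying $\rho$ to a successful motion, preceded by the short path from $\iota(x^0)$, gives a path in $K_1(c,T')$ from $x^0$ to $K_0(c,T')$. Lemma 4(b) completes the proof. $\blacksquare$

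Since $S(w)\subseteq S_0(w)\subseteq S_\varepsilon(w)$, the theorem also covers the direction goals of [2].

### C. Length of Self-Motions

The next bound involves no complexity assumption. We measure a motion by the total rotation of all joints.

**Theorem 3 (Length).** *For arbitrarily large $n$, there is an $n$-joint arm of length 1 with two solutions that are connected in $S(w)$, such that every path between them in $S_\varepsilon(w)$ has length $2^{\Omega(n)}$. Here $\varepsilon=n^{-O(1)}$.*

*Proof.* We use a version of the Chinese rings puzzle with guards of bounded size. The variables are $y_1,\dots,y_m$ and $h_1,\dots,h_m$, with the conventions $y_0=h_0=h_{-1}=1$ and $h_{m+1}=0$. The rules are:

- flip $h_i$ if $h_{i-1}=1$, $y_i=0$, and $h_{i+1}=0$;
- flip $y_i$ if $h_i=0$, $y_{i-1}=1$, and $h_{i-2}=1$.

Starting from zero, we always have $h=1^a0^{m-a}$ and $y_1=\dots=y_a=0$ for some $a$. Thus $y_i$ can flip only if $i=1$, or if $y_{i-1}=1$ and $y_1=\dots=y_{i-2}=0$. Every such flip becomes available after adjusting $h$. These flips form the reflected Gray code, which is a single path through $\{0,1\}^m$ from zero to $(0,\dots,0,1)$. The far end is therefore reachable with $h=0$, but only after at least $2^m-1$ flips.

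Lemma 4(a) and Theorem 1 give an arm with $n=\Theta(m)$ and $W=m^{O(1)}$. By (3), we have $|\partial\xi_j/\partial\theta_j|\le2$, so $\rho$ increases $\ell^1$ length by a factor of at most $2/\kappa$. Cube edges have length 2. Every connecting motion therefore has length at least $\kappa(2^m-1)=2^{\Omega(n)}$. $\blacksquare$

## VI. Topology of Self-Motion Manifolds

**Theorem 4 (Topology).** *Each of the following occurs at a regular value of the forward kinematics of an arm with coplanar consecutive axes. Each persists under small perturbations of the arm and the pose.*

*(a) For any $N$, an arm with at most $4N+15$ joints has at least $2^N$ self-motion manifolds.*

*(b) Any given finite connected two-dimensional simplicial complex is a homotopy retract of a self-motion manifold. In particular, any finitely presented group is a retract of the fundamental group of such a manifold.*

*(c) For any $i\ge1$, any given finite abelian group is a direct summand of the $i$th integral homology group of a self-motion manifold.*

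*Proof.* By Sard's theorem, the neighbourhood in Theorem 1 contains a regular value $w'$. Since $\mathcal C$ is compact, the diffeomorphism type of a regular fibre is stable under small perturbations. If $K_d$ is connected, then $\iota(K_d)$ lies in one component of $S(w')$, and $K_d$ is a homotopy retract of that component. It remains to choose suitable complexes.

For (a), take $c_j=2$ and $T=\{1\}$. No edge passes the test, so $K_1$ consists of $2^N$ isolated points.

For (b) and (c), let $X$ be a connected simplicial complex of dimension $d\ge2$ on $N$ vertices. For each pair of nonempty simplices $\alpha\subseteq\alpha'$, take the cube face with $x_j=1$ on $\alpha$ and $x_j=-1$ outside $\alpha'$. The union $X'$ of these faces is the standard cubical subdivision of $X$, and it is homeomorphic to $X$ [26]. With $c_j=3^j$, distinct face centres have distinct values of $c\cdot x^\circ$. Let $T$ be the set of values at the $d$-faces of $X'$. Then $K_d$ is the union of $X'$ and the $(d-1)$-skeleton of the cube, and it is connected.

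When $d=2$, only vertices and edges have been added to $X'$. Sending the new vertices to a point of $X'$, and the new edges to paths in $X'$, gives a retraction onto $X'$. Every finitely presented group is the fundamental group of such a complex, which proves (b).

For (c), take $d=i+1$, and let $X$ be a triangulated Moore space whose $i$th homology is the given nontrivial group. The torsion of $H_{d-1}$ equals the torsion of the cokernel of the cellular boundary map $\partial_d$. Passing from $X'$ to $K_d$ adds no $d$-cells, so it only adds a free summand to this cokernel. The given group is thus the torsion subgroup of $H_i(K_d)$, and hence a direct summand. $\blacksquare$

**Example (Twelve Joints).** The bound of sixteen already fails for a small arm with unit links and right-angle twists. In the notation of (1), fix a horizontal $\mathbf s_0$ and require
$$\mathbf u_j\perp\mathbf s_j\ \ (0\le j\le4),\qquad\mathbf s_{j+1}\perp\mathbf s_j\ \ (0\le j\le5),\qquad\mathbf f\perp\mathbf s_6,$$
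with $\mathbf p=\mathbf u_0+\dots+\mathbf u_4$. Consider poses near one with $\mathbf p=(5-\alpha)\mathbf e$ and $\mathbf s_6=\mathbf e$, where $\alpha>0$ is small.

In every solution, the $\mathbf u_j$ are nearly vertical and $\mathbf s_0,\dots,\mathbf s_5$ are nearly horizontal. Thus $\mathbf s_{j+1}$ is close to $\pm\mathbf e\times\mathbf s_j$ for $0\le j\le4$, and these five signs are constant along self-motions.

Every sign pattern occurs. Choose $\mathbf s_1,\dots,\mathbf s_4$ exactly horizontal, take $\mathbf s_5$ parallel to $\pm\mathbf s_4\times\mathbf s_6$, and put $\mathbf u_3=\mathbf u_4=\mathbf e$. Use $\mathbf u_1$ to match the component of $\mathbf p$ along $\mathbf s_0$, and the bent planar pair $\mathbf u_0,\mathbf u_2$ to match the rest. The arm therefore has at least 32 self-motion manifolds over an open set of poses.

## VII. Position Goals

The direction constraint is essential to our construction. Suppose that an arm with $n\ge2$ joints has coplanar consecutive axes, and that we only require a given point of its last link to reach $\mathbf g$.

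For $1\le i<n$, attach to link $i$ a frame whose first two coordinates span a plane containing both axes of that link. Let $(\mathbf q_i,h_i)\in\mathbb R^2\times\mathbb R$ be the coordinates of $\mathbf g$ in this frame, and put $\nu_i=\|\mathbf q_i\|^2+h_i^2$. The squared distance from $\mathbf g$ to a point $\mathbf a$ of the plane is $\nu_i-2\mathbf q_i\cdot\mathbf a+\|\mathbf a\|^2$, which is affine in $(\mathbf q_i,\nu_i)$.

As in [2], mark two points on each axis. Require their squared distances to $\mathbf g$ to agree in the two links that share the axis. For the base and the last link, these distances are known constants. Let $\mathcal Q$ be the convex set defined by these $2n$ linear equations and the inequalities $\|\mathbf q_i\|^2\le\nu_i$.

**Proposition 1.** *The point $\mathbf g$ is reachable if and only if $\mathcal Q$ is nonempty. Two solutions are joined by a self-motion if and only if their values of $h_i$ have the same sign for every $i$ such that $\|\mathbf q_i\|^2<\nu_i$ throughout $\mathcal Q$.*

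*Proof.* Let $\widetilde{\mathcal Q}$ consist of the points of $\mathcal Q$ together with numbers $h_i=\pm\sqrt{\nu_i-\|\mathbf q_i\|^2}$. Every solution determines a point of $\widetilde{\mathcal Q}$.

Conversely, a point of $\widetilde{\mathcal Q}$ places a copy of $\mathbf g$ in every link. Adjacent copies have equal distances to two points of their common axis, so a rotation about that axis makes them coincide. The rotation is unique unless the copies lie on the axis, in which case it is arbitrary. The compact solution set therefore maps continuously onto $\widetilde{\mathcal Q}$ with connected fibres, and the components of the two sets correspond.

The set $\widetilde{\mathcal Q}$ is a union of sheets, one for each sign vector, and each sheet is homeomorphic to the convex set $\mathcal Q$. If $h_i$ vanishes somewhere, then any two sheets that differ only in sign $i$ meet. Otherwise that sign is constant on components. $\blacksquare$

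## VIII. Conclusion

We have shown that the six equations fixing the end-effector of a serial arm suffice to encode polynomial-space computation. The self-motion manifolds of such arms can be exponentially numerous, can have exponential intrinsic diameter, and can contain any finite connected two-dimensional complex as a homotopy retract. For arms with coplanar consecutive axes, the two goal types of distance-geometric IK thus behave very differently. Position goals have an exact convex description. For direction goals, no change of coordinates can yield a complete polynomial-time self-motion planner unless $\mathrm P=\mathrm{PSPACE}$.

### A. Limitations

These are worst-case results for arms with many joints. The ratios between link lengths in the hard instances are polynomial but large, and we have not optimized the exponents. We do not settle whether the bound of sixteen holds for seven-joint arms. Theorem 4(b) gives homotopy retracts rather than homotopy equivalences, and it is restricted to complexes of dimension two.

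### B. Future Work

It would be useful to know whether self-motion planning remains hard for arms built from identical modules, and whether it is hard for position goals when consecutive axes are skew. On the topological side, the main open question is whether every finite complex is a homotopy retract of the solution set of a serial arm.
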